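\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Argmin}{\mathop{\mathrm{Argmin}}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence of the abstract mirror descent method by a monotonicity argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of D\'iaz Mill\'an and Ugon
for mirror descent on abstract convex functions. Once a suitable constant is
added to each subgradient, their hypothesis says that the optimal values of
successive subproblems never decrease, and the theorem follows directly. The
proof needs neither a minimiser nor summability of a power of the step sizes.
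With that summability, a few more lines improve the conclusion from a lower
limit to a limit. We also show that a sign in the printed hypothesis must be
read as it is used in the original proof.

\medskip\noindent
\textbf{Keywords:} abstract convexity, mirror descent, dual averaging, last iterate

\noindent
\textbf{MSC Classification:} 90C26, 49J52
\end{abstract}

\section{Introduction}

Abstract convexity, which goes back to Kutateladze and Rubinov~\cite{KR},
replaces the affine minorants of convex analysis by the members of a prescribed
family $L$ of functions. Subgradients~\cite{Rubinov}, Bregman
divergences~\cite{Grasmair} and proximity operators~\cite{BT} all have
counterparts in this setting. D\'iaz Mill\'an and Ugon~\cite{DU} used the first
two to extend the mirror descent method of Nemirovsky and Yudin~\cite{NY} to
the problem
\begin{equation}\label{problem}
  \text{minimise } f(x) \text{ over } x\in X,
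\end{equation}
where $X$ is an arbitrary nonempty set. Their main result
\cite[Theorem~2]{DU} is that the lower limit of the objective values along the
iterates is the global minimum.

Their proof follows the analysis of Beck and Teboulle~\cite{BeckT}, which rests
on the three-point identity for Bregman divergences. Lu~\cite{Lu} and Juditsky,
Kwon and Moulines~\cite{JKM} take the same route in the convex case. A second
approach follows the optimal values of the accumulated subproblems. It appears
in Nesterov's dual averaging~\cite{Nesterov}, in the framework of Ito and
Fukuda~\cite{IF}, and in the analysis of follow-the-regularised-leader methods,
notably McMahan's Strong FTRL Lemma~\cite{McMahan}. Both approaches bound an
error at each step, add up the errors, and deduce an estimate for a weighted
average.

Our proof is closest to the second approach, from which we take the idea of
following optimal values. The simplification is to absorb the error into the
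subgradient beforehand, using the fact that an abstract subgradient matters
only up to an additive constant. What remains is a nondecreasing sequence. No
three-point identity, conjugate function, regret lemma or averaging step is
needed, and no outside result is used.

Sections~\ref{sec:prelim} and~\ref{sec:bregman} fix the notation.
Section~\ref{sec:mirror} contains the proof (Theorem~\ref{thm:main}), followed
by a strengthening (Theorem~\ref{thm:limit}). Section~\ref{sec:example}
explains the sign in the hypothesis, and Section~\ref{sec:prox} applies the
argument to the proximal point method.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a nonempty set, $L$ is a linear space of real-valued
functions on $X$, and $f,\phi\colon X\to\R$. We write
$f^*=\inf_X f\in[-\infty,\infty)$ for the value of Problem~\eqref{problem}.

\begin{definition}[Abstract convexity and subgradients~\cite{Rubinov}]
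A function $g\colon X\to\R$ is \emph{$L$-convex} if it is the pointwise
supremum of a subfamily of $L$. The set $\partial_L g(y)$ of its
\emph{$L$-subgradients} at $y$ consists of those $u\in L$ for which $y$
minimises $g-u$, that is,
\begin{equation}\label{eq:subgradient}
  g(y)\le g(z)+u(y)-u(z)\qquad\text{for all } z\in X.
\end{equation}
\end{definition}

In~\cite{DU}, $f$ and $\phi$ are $L$-convex. We only use the subgradients
selected by the algorithm.

\section{Abstract Bregman Divergence}\label{sec:bregman}

\begin{definition}[Abstract Bregman divergence~\cite{Grasmair}]
For $x,y\in X$ and $\lambda\in\partial_L\phi(y)$, set
\[
  D_\phi^\lambda(x,y)=(\phi-\lambda)(x)-(\phi-\lambda)(y).
\]
\end{definition}

This is the height of $\phi-\lambda$ at $x$ above its minimum, so it is
nonnegative.

\section{Abstract Mirror Descent Algorithm}\label{sec:mirror}

\begin{algo}[Abstract mirror descent~\cite{DU}]\label{alg:mirror}
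Start from $x_0\in X$, $\lambda_0\in\partial_L\phi(x_0)$ and step sizes
$c_k>0$. For $k=0,1,\dots$, choose $u_k\in\partial_L f(x_k)$ and let
\[
  x_{k+1}\in\Argmin_{x\in X}
  \Bigl\{u_k(x)+\frac1{c_k}D_\phi^{\lambda_k}(x,x_k)\Bigr\},
  \qquad \lambda_{k+1}=\lambda_k-c_ku_k.
\]
\end{algo}

As in~\cite{DU}, the results concern any infinite sequence generated in this
way, so the chosen subgradients and minimisers are understood to exist.

\begin{assumption}\label{ass:main}
There are $M>0$ and $\alpha>1$ such that
\begin{equation}\label{eq:ass}
  c\bigl(u(y)-u(x)\bigr)\le D_\phi^\lambda(x,y)+Mc^\alpha
\end{equation}
for all $x,y\in X$, $c>0$, $u\in\partial_L f(y)$ and
$\lambda\in\partial_L\phi(y)$.
\end{assumption}

This is Assumption~1 of~\cite{DU} in the form used in the proof given there.
Its printed statement has $u(x)-u(y)$ on the left. That is a misprint, since
the theorem fails with this sign (Section~\ref{sec:example}).

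\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, $c_k\to0$ and
$\sum_k c_k=\infty$. Then the iterates of Algorithm~\ref{alg:mirror} satisfy
\[
  \liminf_{k\to\infty}f(x_k)=f^*.
\]
\end{theorem}

This contains \cite[Theorem~2]{DU}, which requires that $f^*$ be attained, that
$c_k<1$, and that $\sum_k c_k^\alpha<\infty$ in place of $c_k\to0$.

\begin{proof}
Adding constants to subgradients affects neither~\eqref{eq:subgradient},
nor~\eqref{eq:ass}, nor the admissible points $x_k$. We may therefore adjoin
the constants to $L$ and assume that
\begin{equation}\label{eq:normal}
  u_k(x_k)=Mc_k^{\alpha-1}\qquad\text{for all } k.
\end{equation}

Put $\psi_k=\phi-\lambda_k$, so that $\psi_{k+1}=\psi_k+c_ku_k$. The function
minimised by $x_{k+1}$ is $\psi_{k+1}/c_k$ plus a constant. Together with the
choice of $\lambda_0$, this shows that every $x_k$ minimises $\psi_k$, that is,
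$\lambda_k\in\partial_L\phi(x_k)$. Hence~\eqref{eq:ass} gives, for all $x$,
\[
  c_ku_k(x_k)-c_ku_k(x)\le\psi_k(x)-\min\psi_k+Mc_k^\alpha.
\]
The first and last terms cancel by~\eqref{eq:normal}, leaving
\begin{equation}\label{eq:monotone}
  \min\psi_k\le\min\psi_{k+1}.
\end{equation}

Thus, for each $z\in X$, the sequence
$\psi_n(z)=\psi_0(z)+\sum_{k<n}c_ku_k(z)$ is bounded below. As
$\sum_k c_k=\infty$, this forces $\limsup_k u_k(z)\ge0$. Since
$f(x_k)\le f(z)+u_k(x_k)-u_k(z)$ and $u_k(x_k)\to0$, we get
$\liminf_k f(x_k)\le f(z)$ for every $z\in X$.
\end{proof}

\begin{remark}
The usual rate is not lost. Inserting
$u_k(z)\le f(z)-f(x_k)+Mc_k^{\alpha-1}$ into $\psi_n(z)\ge\psi_0(x_0)$ returns
the familiar estimate
\[
  \sum_{k<n}c_k\bigl(f(x_k)-f(z)\bigr)
  \le D_\phi^{\lambda_0}(z,x_0)+M\sum_{k<n}c_k^\alpha,
\]
which is derived in~\cite{DU} from the three-point identity.
\end{remark}

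For the step sizes considered in~\cite{DU}, the monotonicity
in~\eqref{eq:monotone} gives convergence of the whole sequence of values. We
borrow two known devices: comparison with an earlier iterate, as in Shamir and
Zhang~\cite{SZ}, and control of the excursions from a sublevel set, as in the
classical theory of subgradient methods~\cite{Shor}.

\begin{theorem}\label{thm:limit}
Suppose that Assumption~\ref{ass:main} holds, $\sum_k c_k=\infty$ and
$\sum_k c_k^\alpha<\infty$. Then the iterates of Algorithm~\ref{alg:mirror}
satisfy $\lim_{n\to\infty}f(x_n)=f^*$.
\end{theorem}

\begin{proof}
Keep the normalisation~\eqref{eq:normal} and fix a real number $r>f^*$. By
Theorem~\ref{thm:main}, $f(x_j)\le r$ for infinitely many $j$. For large $n$,
let $j=j(n)$ be the last such index with $j\le n$. Then $j(n)\to\infty$. For
$j\le k<n$ we have $f(x_j)\le f(x_k)$, so
$u_k(x_j)\le u_k(x_k)=Mc_k^{\alpha-1}$ by~\eqref{eq:subgradient}.
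Using~\eqref{eq:monotone},
\[
  D_\phi^{\lambda_n}(x_j,x_n)\le\psi_n(x_j)-\psi_j(x_j)
  =\sum_{k=j}^{n-1}c_ku_k(x_j)\le M\sum_{k\ge j}c_k^\alpha\longrightarrow0.
\]
For any fixed $c>0$, inequalities~\eqref{eq:subgradient} and~\eqref{eq:ass}
give
\[
  f(x_n)\le f(x_j)+u_n(x_n)-u_n(x_j)
  \le r+\frac1cD_\phi^{\lambda_n}(x_j,x_n)+Mc^{\alpha-1}.
\]
Hence $\limsup_n f(x_n)\le r+Mc^{\alpha-1}$. Now let $c\downarrow0$ and
$r\downarrow f^*$.
\end{proof}

\subsection{The classical convex case}

Let $X=\R^d$, let $L$ consist of the affine functions, and let $f$ and $\phi$
be convex, with $\phi$ differentiable. For $\alpha=2$,
inequality~\eqref{eq:ass} is the key property of relative continuity in
Lu~\cite[Proposition~3.1]{Lu}; see also
Teboulle~\cite[Section~4.2]{Teboulle}. Theorem~\ref{thm:limit} then gives
convergence of the objective values for relatively continuous functions and
square-summable, non-summable steps. When $\phi$ is strongly convex, $f$ is
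Lipschitz and attains its minimum, and these steps are nonincreasing, Doan,
Bose, Nguyen and Beck~\cite{Doan} prove that the points $x_k$ themselves
converge.

\section{An Example on the Sign in the Assumption}\label{sec:example}

We show that \cite[Theorem~2]{DU} would be false if~\eqref{eq:ass} were
replaced by the printed inequality
\begin{equation}\label{eq:printed}
  c\bigl(u(x)-u(y)\bigr)\le D_\phi^\lambda(x,y)+Mc^\alpha.
\end{equation}
Let $X=(-1,1)$, let $L$ consist of the affine functions, and take
\[
  f(x)=-\sqrt{1-x^2},\qquad \phi(x)=\int_0^x\operatorname{artanh}t\,dt.
\]
Both functions are convex and differentiable. They are therefore $L$-convex,
and their $L$-subgradients are their tangents up to constants.

To check~\eqref{eq:printed} with $\alpha=2$ and $M=1/2$, put
$a=u(x)-u(y)=f'(y)(x-y)$. The case $a\le0$ is clear. If $a>0$, then every $t$
between $y$ and $x$ has $|t|\ge|y|$, so
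\[
  \phi''(t)=\frac1{1-t^2}\ge\frac{y^2}{1-y^2}=f'(y)^2.
\]
Taylor's formula gives $D_\phi^\lambda(x,y)\ge a^2/2\ge ca-c^2/2$, as required.

Now take $x_0=\tanh 18$ and $c_k=1/(k+2)$, so that $c_k<1$,
$\sum_k c_k=\infty$ and $\sum_k c_k^2<\infty$. If $\theta_k$ is the slope of
$\lambda_k$, the unique minimiser of $\phi-\lambda_k$ is $x_k=\tanh\theta_k$,
and the algorithm reads
\[
  \theta_0=18,\qquad \theta_{k+1}=\theta_k-c_k\sinh\theta_k.
\]
If $s=|\theta_k|\ge k+18$, then $c_k\ge1/s$ and $\sinh s\ge s^3/6$, whence
$|\theta_{k+1}|\ge s^2/6-s\ge2s\ge k+19$. By induction $|\theta_k|\to\infty$.
Thus $f(x_k)\to0$, although $\min f=f(0)=-1$. Composing all functions with
$\tanh$ gives the same example on the vector space $X=\R$.

\section{Proximal Point Method}\label{sec:prox}

The second algorithm of~\cite{DU} extends the method of Censor and
Zenios~\cite{CZ}. From $x_0\in X$, $\lambda_0\in\partial_L\phi(x_0)$ and step
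sizes $c_k>0$, it generates
\[
  x_{k+1}\in\Argmin_{x\in X}
  \Bigl\{f(x)+\frac1{c_k}D_\phi^{\lambda_k}(x,x_k)\Bigr\},
  \qquad\lambda_{k+1}=\lambda_k-c_kg_{k+1},
\]
where $g_{k+1}\in\partial_L f(x_{k+1})$ is chosen so that
$\lambda_{k+1}\in\partial_L\phi(x_{k+1})$. A sum rule is assumed in~\cite{DU}
to make this choice possible. The convergence result \cite[Theorem~3]{DU} has
the same short proof, which does not use the linear structure of $L$.

\begin{theorem}
If $\sum_k c_k=\infty$, every infinite sequence generated in this way satisfies
$f(x_k)\to f^*$.
\end{theorem}

\begin{proof}
Add constants so that $g_{k+1}(x_{k+1})=0$, and put $\psi_k=\phi-\lambda_k$.
Then
\[
  \min\psi_{k+1}=\psi_{k+1}(x_{k+1})=\psi_k(x_{k+1})\ge\min\psi_k.
\]
As before, $\limsup_k g_{k+1}(z)\ge0$ for every $z\in X$, and
$f(x_{k+1})\le f(z)-g_{k+1}(z)$ gives $\liminf_k f(x_k)=f^*$. Comparing
$x_{k+1}$ with $x_k$ in the subproblem shows that $f(x_{k+1})\le f(x_k)$, so
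the lower limit is a limit.
\end{proof}

\section{Conclusion}

With the right additive constants in the subgradients, both methods
of~\cite{DU} converge because the minimum of $\phi-\lambda_k$ cannot decrease.
For mirror descent, this proves the known theorem under weaker hypotheses.
Under the original hypotheses, it also shows that the objective values converge
to the global minimum.

\end{document}
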